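# When Can Predict-then-Optimize Be Improved Without Trusting the Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predict-then-optimize (PTO) is efficient when its model is right and generally inconsistent when it is wrong. Albert, Biggs, Chen and Wang (2025) improve PTO by order $n^{-2}$ in a correct model and ask what survives misspecification. We answer this question for arbitrary policies, with Gaussian estimates and a compact parameter set. Call a policy *safe* if it never earns less than PTO in expectation, whether or not the model is correct. The answer depends on a local condition that we call a *trap*. If there is no trap, PTO is strictly dominated by a policy whose regret is $O(\log n/n)$ under every allowed misspecification, so protection against a wrong model costs nothing even when the model is right. Near a nondegenerate trap, every safe policy is exponentially close to PTO and inherits its inconsistency. This dichotomy covers analytic rewards with one decision and, under a constant-rank condition, rewards linear in the parameters with any number of decisions. With one decision and no trap, the best safe gain in the correct model is of order exactly $n^{-3}$, and the regret rate is also optimal. In linear-demand pricing, free protection is available against a wrong intercept or omitted cross-price effects. It is impossible when intercept and curvature are both in doubt.

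## 1. Introduction

A firm that uses predict-then-optimize (PTO) fits a parametric model and acts as though the fit were exact. Albert et al. (2025) show that, in many pricing problems, a small correction raises expected reward by order $n^{-2}$ at every parameter value. Their guarantee presumes a correct model. They close by asking what happens when the model is slightly wrong, and they name a wrong demand intercept and a wrong power-law exponent as test cases.

Behind this lies a broader question. Methods that protect against a wrong model are understood to pay for that protection when the model is right (Bickel 1984, Elmachtoub et al. 2023, Lan et al. 2025). Is the payment necessary? We ask for a policy that is consistent under misspecification and whose expected reward is never below that of PTO, with no error term in the comparison.

**Example 1 (Pricing with a doubtful intercept).** A firm assumes demand $a-\theta p$ with $a$ known. From test prices $p_i$ it obtains the least-squares estimate $X\sim N(\theta,\sigma^2/n)$ and charges $a/(2X)$. If the true intercept is $a+\delta$, true demand can be written as
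$$a-\theta p+\delta(1-\mu p),\qquad \mu=\textstyle\sum_i p_i/\sum_i p_i^2 .$$
Regressing the residuals on $1-\mu p$ gives an unbiased estimate $Y$ of $\delta$ that is independent of $X$. Suppose $\theta$ lies in a compact subset of $(0,a\mu)$. The bound $\theta<a\mu$ holds whenever modeled demand is positive at the test prices. Consider the price
$$\frac{a}{2X}-\kappa\,e^{X/(a\mu)}\,(Y+u),\qquad u=\frac{\sigma^2}{n\mu X},$$
with the correction switched off for extreme $X$. Gaussian integration by parts shows that, up to exponentially small terms, the part of the expected gain that is linear in $\kappa$ equals
$$\kappa\,\mathbb E\Big[\frac aX\,e^{X/(a\mu)}\Big\{\Big(\mu-\frac Xa\Big)(\delta+u)^2+\mu u^2\Big\}\Big].$$
This is positive for either sign of $\delta$. The remaining term is $O(\kappa^2/n+\kappa^2(\delta^2+n^{-2}))$. Taking $\kappa$ to be a small multiple of $1/n$ therefore beats PTO by at least $cn^{-3}$, uniformly over bounded $\delta$.

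If the firm also doubts that demand is linear, no comparable policy exists. Our results explain the difference.

- **Domination by a consistent policy.** Under either of two simple conditions, an explicit policy beats PTO in every environment and has regret $O(\log n/n)$ (Theorem 1). No condition on the asymmetry of the reward is needed.
- **Sharp limits.** When misspecification can move the optimal decision in every direction, no safe policy gains more than order $n^{-3}$ in the correct model. A policy that gains order $n^{-2}$ there loses order $n^{-3/2}$ under a misspecification too small to detect reliably (Theorem 2).
- **A dichotomy.** Our main result identifies the obstruction. Without a trap, PTO is dominated by a consistent policy. Near a nondegenerate trap, PTO is essentially the only safe policy (Theorem 3).

## 2. Related literature

Improvements over plug-in and sample-average decisions are studied by Feng and Shanthikumar (2023), Gotoh et al. (2025), Albert et al. (2025), and Lam and Wang (2026). In statistics, Brown (1971), Ghosh and Sinha (1981), and Hartigan (2010) connect such improvements to differential inequalities. The baseline in these comparisons targets the right decision. Ours can have an unknown bias far larger than the adjustment.

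Elmachtoub et al. (2023) and Lan et al. (2025) compare PTO with integrated and model-free methods, and find that the ranking reverses as misspecification grows. Hodges and Lehmann (1952), Bickel (1984), and Armstrong et al. (2023) optimize the corresponding trade-off in estimation. They accept some loss against the restricted estimator when the restriction holds. Green and Strawderman (1991) dominate the *unrestricted* estimator. We determine when the *restricted* rule can be dominated by a consistent one.

Several ingredients are borrowed. We use Stein's (1981) identity and Blyth's (1951) method of nearly Bayes priors. Our logarithmic lower bound follows the argument of Brown and Low (1996). Our final switching step is the device used in safe policy improvement (Petrik et al. 2016), which by itself gives safety only with high probability. Basu et al. (2021) observe that PTO is Bayes for linear objectives under a centered Gaussian prior, and traps extend that observation. Our use of commutators follows the algebraic treatment of underdetermined equations in Gromov (1986). Our prior is an analytic WKB approximation in the spirit of Sjöstrand (1982). The versions needed here are proved in the appendices.

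## 3. Framework for Safe PTO Adjustment

**Setup and Notation.** The reward is $F(z,\theta,\delta)$, with decision $z$ in a compact convex set $Z\subset\mathbb R^k$. The modeled parameter $\theta$ lies in a compact set $\Theta$, contained in a connected open set $U\subset\mathbb R^m$. The vector $\delta\in\mathbb R^q$ describes what the model omits. For $0<\varepsilon\le\bar\varepsilon$, put $\mathcal M_\varepsilon=\Theta\times\{|\delta|\le\varepsilon\}$.

**Assumption 1 (Estimates).** We observe independent $X\sim N(\theta,I_m/n)$ and $Y\sim N(\delta,I_q/n)$.

This is exact, after a linear change of parameters, for regression with a replicated design and Gaussian noise of known variance. Here $X$ is the fitted coefficient vector. The vector $Y$ holds the coefficients of the omitted features after they are made orthogonal to the included ones.

**Assumption 2 (Reward).**

1. $F$ is smooth on a neighborhood of $Z\times U\times\{|\delta|\le2\bar\varepsilon\}$.
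2. For these parameters it has a unique maximizer $z^*(\theta,\delta)$ on $Z$, which is interior and has a negative definite Hessian.
3. The Jacobian of $z(x):=z^*(x,0)$ has rank $k$ on $U$.

PTO plays $z(X)$, with $z(\cdot)$ extended outside $U$ in any feasible way. A *policy* $\zeta$ is any measurable, possibly randomized, map from $(X,Y)$ to $Z$. Its gain and regret are
$$\Delta(\theta,\delta)=\mathbb E[F(\zeta,\theta,\delta)-F(z(X),\theta,\delta)],\qquad \mathrm{Reg}(\theta,\delta)=\max_zF(z,\theta,\delta)-\mathbb EF(\zeta,\theta,\delta).$$
It is *$\varepsilon$-safe* if $\Delta\ge0$ on $\mathcal M_\varepsilon$.

The true marginal reward at the PTO decision is $G(x,\theta,\delta)=\nabla_zF(z(x),\theta,\delta)$. Define
$$g(x,\delta)=G(x,x,\delta),\qquad W(x)=\partial_\theta G(x,x,0),\qquad B(x)=\partial_\delta G(x,x,0).$$
Thus $g(x,0)=0$, and the $k\times q$ matrix $B$ measures how misspecification changes marginal reward. The rows of $W$ define vector fields $V_a=\sum_iW_{ai}\partial_{x_i}$. We write $VS=(V_aS)_a$ and $V\cdot P=\sum_aV_aP_a$.

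We call the reward *affine* if $F=F_0(z)+\theta\cdot\Phi(z)+\delta\cdot\Psi(z)$. This covers every demand model that is linear in its coefficients. For affine rewards,
$$G(x,\theta,\delta)=W(x)(\theta-x)+B(x)\delta. \tag{1}$$
Positive constants $c,C$ may depend on the problem, but not on $n$, $\varepsilon$, or the policy under study.

### 3.1. A Safe Adjustment

**Theorem 1 (Domination by a Consistent Policy).** *Let Assumptions 1 and 2 hold and let $\mathcal M\subset\mathcal M_{\bar\varepsilon}$. Suppose that either*

*(i) $|g(\theta,\delta)|\ge c|\delta|$ on $\mathcal M$, or*

*(ii) $F$ is affine and every component of $\Psi$ is harmonic.*

*Then for all large $n$ there is a policy satisfying, everywhere on $\mathcal M$,*
$$\Delta\ge c\,n^{-3}\qquad\text{and}\qquad \mathrm{Reg}\le C\,\frac{\log n}{n}.$$

**The Policy.** Apart from cutoffs, its first stage is
$$z(X)+\frac{\kappa_0}{n}\,\omega(X)\,T(X)\Big(g(X,Y)-\frac1nV\log\omega(X)\Big), \tag{2}$$
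where the weight $\omega$ and the positive definite matrix $T$ are given in Appendix A. The term $g(X,Y)$ is a small gradient step suggested by the residuals. The other term is a second-order adjustment. As in Example 1, they are matched so that their interaction completes a square.

The second stage switches to $z^*(X,Y)$ when the data show with high confidence that doing so helps. The first-stage gain pays for the rare mistakes of the second. Where PTO is inconsistent, the total gain is of order one.

### 3.2. Limits on All Policies

For a given policy, let $h=\sup_{\mathcal M_\varepsilon}\max(-\Delta,0)$ be its largest loss against PTO. Put $\rho=\min(\varepsilon,n^{-1/2})$.

**Theorem 2 (Gain Versus Harm).** *Let Assumptions 1 and 2 hold, and let $B$ have rank $k$ at some interior point of $\Theta$. There is a probability density $\pi$ on $\Theta$ such that, for all large $n$, every policy, every $j>0$ and every $1\le t\le n\rho$,*
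$$\bar\Delta:=\int\Delta(\theta,0)\pi(\theta)\,d\theta\ \le\ \frac ht+\frac{Ct^2}{n^3}+\frac{C_j}{n^2}\Big(\frac{t}{n\rho}\Big)^j. \tag{3}$$
*Moreover:*

*(a) If $\varepsilon\ge n^{-\beta}$ for a fixed $\beta<1$, every $\varepsilon$-safe policy has $\bar\Delta\le Cn^{-3}$.*

*(b) If $\bar\Delta\ge c_0n^{-2}$ and $n\rho$ exceeds a constant, then $h\ge c\rho/n$.*

*(c) If $\varepsilon\ge\sqrt{\log n/n}$, every $\varepsilon$-safe policy has $\sup_{\mathcal M_\varepsilon}\mathrm{Reg}\ge c\log n/n$.*

*The constants in (a) and (b) may depend on $\beta$ and $c_0$.*

Parts (a) and (c) show that both rates in Theorem 1 are optimal on $\mathcal M_\varepsilon$. Part (b) answers the question of Albert et al. about their own order of improvement. No adjustment can keep an $n^{-2}$ gain and tolerate misspecification of larger order than $1/n$.

## 4. When Is Safe Improvement Possible?

**Assumption 3 (Structure).** $F$ is real-analytic near each point $(z(x),x,0)$, $x\in U$. Either $k=1$, or $F$ is affine and the fields $V_a$ together with their iterated Lie brackets span a space of constant dimension on $U$.

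By the Frobenius theorem, $U$ splits into *leaves*, the sets reachable by moving along the $V_a$. For $k=1$ the leaves are curves. The constant-rank condition is automatic when $m=k$, and also when each decision has its own separate model and independent data.

**Definition (Trap).** A point $\theta_0$ is a *trap* if there are a unit vector $e\in\mathbb R^q$ and an analytic function $S$ near $\theta_0$ such that
$$VS=Be\quad\text{near }\theta_0, \tag{4}$$
and the restriction of $S$ to the leaf through $\theta_0$ has zero gradient and positive semidefinite Hessian at $\theta_0$. The trap is *strict* if that Hessian is positive definite.

**Interpretation.** Take an affine reward and $\delta=\eta e$. Suppose a prior gives $X$ a density proportional to $e^{-n\eta S}$. The posterior mean of $\theta$ is then $X-\eta\nabla S(X)$. By (1) and (4), the posterior marginal reward vanishes at the PTO decision. Thus the error PTO makes by ignoring $\delta$ is exactly the shrinkage a Bayesian would apply. A minimum of $S$ allows the prior to concentrate inside $\Theta$.

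**Theorem 3 (Dichotomy).** *Let Assumptions 1–3 hold.*

*(a) Suppose $\Theta$ contains no trap. There are $\varepsilon_0>0$ and $K<\infty$ such that, for all large $n$, some policy satisfies*
$$\Delta\ge c\,n^{-K}\qquad\text{and}\qquad\mathrm{Reg}\le C\,\frac{\log n}{n}\qquad\text{on }\mathcal M_{\varepsilon_0}.$$
*If $k=1$, one can take $K=3$. If $F$ is affine, one can take $\varepsilon_0=\bar\varepsilon$.*

*(b) Suppose an interior point $\theta_0$ of $\Theta$ is a strict trap. There are $\eta_0>0$ and a neighborhood $\mathcal O$ of $\theta_0$ such that, for all $n$ and $\varepsilon$, with $\eta=\min(\varepsilon,\eta_0)$, every $\varepsilon$-safe policy satisfies*
$$\mathbb E_{\theta,\delta}|\zeta-z(X)|\le C\,n^{m/4}e^{-cn\eta}\qquad(\theta\in\mathcal O,\ |\delta|\le\eta). \tag{5}$$
*For fixed $\varepsilon$, its gain is therefore exponentially small there, and its regret stays bounded away from zero at some fixed point of $\mathcal M_\varepsilon$.*

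**One Decision.** When $k=1$, equation (4) is always solvable and $e$ can be replaced by $-e$. So $\theta_0$ is a trap exactly when $B(\theta_0)e=0$ for some $e\neq0$, and it is strict if also $V(Be)(\theta_0)\ne0$. This gives a simple test.

- If $q=1$ and $B$ never vanishes on $\Theta$, PTO is dominated by a consistent policy, with the optimal rates $n^{-3}$ and $\log n/n$.
- If $q\ge2$, every point is a trap. It is strict unless the vector $VB$ is a multiple of $B$.

**The Role of Compactness.** The constants must depend on $\Theta$. For the reward $-(z-\theta-\delta)^2$ with $z$ and $\theta$ ranging over the whole line, $X$ is admissible already at $\delta=0$. Part (b) shows that bounding $\theta$ is not by itself enough to obtain safe improvement.

## 5. Applications to Data-driven Pricing

For one product, suppose demand is linear in its coefficients and omits a term $\delta f(p)$ that is orthogonal to the model at the test prices. Then $B=(pf(p))'$, evaluated at the PTO price. If the term is omitted from log-demand, $B$ is a positive multiple of $f'(p)$. The ranges of prices and parameters below are chosen so that Assumption 2 holds.

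**Example 2 (Intercept, curvature, or both).** In Example 1, $B=1-2\mu p=1-a\mu/\theta<0$, so Theorem 1(i) applies.

Now use at least three distinct test prices. Omitted curvature corresponds to $f=p^2-\nu p$, where $\nu=\sum p_i^3/\sum p_i^2$. Taken alone, it produces a trap only at the price $2\nu/3$. The firm can move that price through its choice of experiment.

With both doubts, $B=(1-2\mu p,\ 3p^2-2\nu p)$ up to a change of basis. The Wronskian of its components is $-6\mu p^2+6p-2\nu$. This never vanishes, because $\mu\nu\ge1$ by the Cauchy–Schwarz inequality. Hence *every* interior parameter is a strict trap, for every such design.

**Example 3 (A wrong exponent).** The firm assumes demand $(a-\theta p)^{\gamma_0}$, while the true exponent is $\gamma$. It observes the $1/\gamma_0$ power of demand, with Gaussian noise, at three or more test prices. Let $\delta$ be the vector of mean residuals.

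With $v=a-\theta p$, the derivative of $\delta$ at $\gamma_0$ is proportional to the residual of $v\log v$ on $p$. It is nonzero by strict convexity. For $\gamma$ near $\gamma_0$, the possible pairs $(\theta,\delta)$ therefore form a smooth surface $\mathcal M$, off which $F$ can be extended smoothly. Theorem 1(i) applies for $\gamma$ in a fixed neighborhood of $\gamma_0$ whenever the optimal price has nonzero derivative in $\gamma$ at each fixed $\theta\in\Theta$.

**Example 4 (Ignored substitution).** A firm fits a separate linear demand curve for each of $k$ products. Test prices are uncorrelated across products, and noise is independent. The true demand for product $i$ also contains $\sum_{j\ne i}\delta_{ij}(p_j-\bar p_j)$, where $\bar p_j$ is the mean test price. The omitted revenue
$$\sum_{i\neq j}\delta_{ij}\,p_i(p_j-\bar p_j)$$
is harmonic. By Theorem 1(ii), one policy is consistent for all $k(k-1)$ cross effects and strictly beats PTO even when they are all zero.

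**Example 5 (Rich misspecification).** For an affine reward, suppose some direction $e$ satisfies $e\cdot\Psi=-F(\cdot,\theta_0,0)+\text{constant}$ near $z(\theta_0)$. Then $Be=W(x-\theta_0)$, so $S=|x-\theta_0|^2/2$ gives a strict trap after rescaling. Thus an error that locally flattens the reward curve rules out safe improvement beyond an exponentially small amount.

## 6. Conclusion

Whether robustness must be paid for depends on which errors the decision-maker allows. Without traps, a consistent policy strictly dominates PTO. Near a strict trap, any appreciable departure from PTO loses somewhere.

Our analysis has limits. We assume Gaussian estimates with known covariance. We do not classify problems whose only traps are degenerate or lie on the boundary of $\Theta$. For several decisions and a non-affine reward we prove only Theorems 1 and 2, and for affine rewards we do not find the best $K$ in general. The constants in our general construction are conservative, so its value at small sample sizes remains to be studied.

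## Appendix A. Proofs for Section 3

Write $A=\zeta-z(X)$, and let $\varphi$ denote the $N(0,I/n)$ density in any dimension. We use the Gaussian identities
$$\mathbb E[(\theta-X)_if]=-\tfrac1n\mathbb E\,\partial_if,\qquad \mathbb E[(\theta-X)_i(\theta-X)_lf]=\tfrac1n\mathbf 1_{i=l}\,\mathbb Ef+\tfrac1{n^2}\mathbb E\,\partial_i\partial_lf. \tag{6}$$
The Cauchy–Schwarz inequality gives
$$\mathbb E_{\theta,\delta'}|A|\le e^{n|\delta'-\delta|^2/2}\big(\mathbb E_{\theta,\delta}|A|^2\big)^{1/2}. \tag{7}$$
For feasible decisions,
$$G\cdot A-C|A|^2\ \le\ F(z(x)+A,\theta,\delta)-F(z(x),\theta,\delta)\ \le\ G\cdot A-c|A|^2. \tag{8}$$
The lower bound is Taylor's theorem. The upper bound holds when $x,\theta$ are near a fixed $\theta_0$ and $\delta$ is small. For small $A$ it follows from local strong concavity. For other $A$, uniqueness of the maximizer bounds the middle term by a negative constant, while $G$ is small.

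Let $Q=-\nabla_z^2F(z(x),x,0)$. Then $Dz=Q^{-1}W$, so the matrix $\Gamma=(V_az_l)_{a,l}=WW^\top Q^{-1}$ has positive eigenvalues.

**Lemma 1 (Completing the square).** *Let $V$ be any finite family of smooth vector fields containing $V_1,\dots,V_k$. Let $T$ be a smooth, symmetric, positive definite matrix field of matching size near a compact subset of $U$, and let $C_0>0$. There are a smooth $\omega\ge1$ and $c>0$ with the following property. For every $C^1$ map $b$, the map $P=\omega T(b-w)$, where $w=V\log\omega$, satisfies on that compact set*
$$b\cdot P-V\cdot P-C_0|P|\ \ge\ c(1+|b|^2)+\omega\{C_0(1+|b|)-V\cdot(Tb)\}.$$

*Proof.* Let $\psi$ be the first component of $z(x)$ plus a constant that makes it nonnegative on the compact set. Since $\Gamma$ is invertible, $V\psi\neq0$. Put $\ell=e^{\lambda\psi}\ge1$ and $\omega=e^\ell$, with $\lambda\ge1$. Then $w=\lambda\ell V\psi$, and
$$b\cdot P-V\cdot P=\omega\{(b-w)^\top T(b-w)+V\cdot(Tw)-V\cdot(Tb)\},$$
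$$V\cdot(Tw)=\lambda^2\ell\,(V\psi)^\top TV\psi+\lambda\ell\,V\cdot(TV\psi).$$
Also $|b|\le|b-w|+C\lambda\ell$. So the left side of the claim, less the last term on its right, is at least
$$\omega\{c_1|b-w|^2-C|b-w|+c_1\lambda^2\ell-C\lambda\ell\},$$
with constants independent of $\lambda$. For a large fixed $\lambda$, this exceeds $1+c_1|b-w|^2/2$. Since $w$ is then bounded, the claim follows. ∎

**Lemma 2 (Switching).** *For any policy and any $N$, there is a second policy whose gain is lower by at most $Cn^{-N}$ and whose regret is at most $C\log n/n$, throughout $\mathcal M_{\bar\varepsilon}$.*

*Proof.* Let $\mathcal C$ be the closed ball about $(X,Y)$ of radius $r_n=\sqrt{L\log n/n}$. Choose $L$ so that $\mathcal C$ misses the truth with probability $O(n^{-N})$. Replace $\zeta$ by $z^*(X,Y)$ if $\mathcal C$ meets $\mathcal M_{\bar\varepsilon}$ and this replacement does not lower the reward at any parameter in $\mathcal C$.

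Suppose $\mathcal C$ contains the truth. The true reward then does not fall. On compact parameter sets, $z^*$ is locally Lipschitz and the loss from a decision is comparable to its squared distance from $z^*$. Hence $z^*(X,Y)$ loses $O(r_n^2)$ throughout $\mathcal C$. If we did not switch, $\zeta$ does better than $z^*(X,Y)$ at some point of $\mathcal C$. It is then within $O(r_n)$ of the optimum at that point, and hence of the true optimum. In both cases the loss is $O(r_n^2)$. Boundedness of $F$ handles the event that $\mathcal C$ misses the truth. ∎

**Proof of Theorem 1.** In case (i), take $T=I$. In case (ii), take $T=2\int_0^\infty e^{-t\Gamma^\top}e^{-t\Gamma}dt$, which is positive definite and solves $T\Gamma+\Gamma^\top T=2I$.

Choose $\chi\in C_c^\infty(U)$ equal to one within a small distance $r_0$ of $\Theta$. Choose a smooth $\chi_1$ supported in $\{|y|<2\bar\varepsilon\}$ and equal to one for $|y|\le3\bar\varepsilon/2$. The precise form of (2) is
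$$A=\kappa\,\chi\omega T\,\big(\chi_1(Y)g(X,Y)-w/n\big),\qquad\kappa=\kappa_0/n .$$
It is feasible for large $n$. Put $b(x)=n\,\mathbb E[\chi_1(Y)g(x,Y)]$ and $P=\chi\omega T(b-w)$, so that $\mathbb E[A\mid X]=\kappa P/n$. Taylor expansion in $Y$ shows that $b-ng(\cdot,\delta)$ is bounded in $C^2$, uniformly in $n$ and $\delta$.

We first check that, for $|x-\theta|\le r_0$,
$$|V\cdot(Tb)|\le C(1+|b|). \tag{9}$$
In case (i), the $x$-derivatives of $g$ are $O(|\delta|)$. For small $r_0$ this gives $|g(x,\delta)|\ge c|\delta|/2$, hence $1+n|\delta|\le C(1+|b|)$, and (9) follows. In case (ii), $ng(x,\delta)=\nabla H(z(x))$ with $H=n\delta\cdot\Psi$. Thus $V\cdot(Tb)=\operatorname{tr}(T\Gamma\nabla^2H)+O(1+|b|)$. The trace equals the Laplacian of $H$, which is zero.

Next write $G=g(x,\delta)+W(x)(\theta-x)+R$. The remainder $R$ is a sum of terms $\delta_j(\theta-x)_i$ and $(\theta-x)_i(\theta-x)_l$ with smooth coefficients. It vanishes for affine rewards. By (6) and the bound $\|P\|_{C^2}\le C_\omega(1+n|\delta|)$,
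$$n\,\mathbb E[G\cdot P]\ \ge\ \mathbb E[b\cdot P-V\cdot P-C_0|P|]-C_\omega(1+n|\delta|)^2/n, \tag{10}$$
where $C_0$ does not depend on $\omega$. The last term is absent in case (ii).

Enlarge $C_0$ to cover (9), and choose $\omega$ by Lemma 1. Let $D=\mathbb E[(1+|b(X)|^2)\mathbf 1_{|X-\theta|\le r_0}]$, which is at least $1/2$ for large $n$. The complementary event contributes an exponentially small amount to (10). In case (i), the last term of (10) is $O(D/n)$. Therefore
$$\mathbb E[G\cdot A]\ge c\kappa D/n^2,\qquad \mathbb E|A|^2\le C\kappa^2(1/n+D/n^2).$$
For a small fixed $\kappa_0$, (8) gives $\Delta\ge cn^{-3}$. Apply Lemma 2 with $N=4$. ∎

**Proof of Theorem 2.** Choose a small ball in $\Theta$, with center $\theta_0$ and radius $r$, on which $B$ has a smooth bounded right inverse $B^+$. On this ball let $\pi\propto\exp\{-1/(r^2-|\theta-\theta_0|^2)\}$. The function
$$\Lambda=1+|\nabla\log\pi|+|\nabla^2\log\pi|$$
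has finite moments of all orders under $\pi$. Set $A=0$ when $|X-\theta_0|>2r$. This changes gains on the ball by $O(e^{-cn})$ and lets us use the upper bound in (8).

*Step 1: Integration by parts in the parameter.* Write $G=\widetilde W(x,\theta)(\theta-x)+\widetilde B(x,\theta,\delta)\delta$, with smooth coefficients and $\widetilde B(\theta,\theta,0)=B(\theta)$. Put
$$f(x,\theta)=\operatorname{div}_\theta\widetilde W+\widetilde W\nabla\log\pi,\qquad v(\theta)=f(\theta,\theta).$$
For a smooth map $\delta(\theta)$, let $L=\exp(n\delta\cdot Y-n|\delta|^2/2)$. Since $(\theta-x)\varphi(x-\theta)=-n^{-1}\nabla_\theta\varphi(x-\theta)$, integration by parts gives
$$\int\pi\,\mathbb E_{\theta,\delta(\theta)}[G\cdot A]=\int\pi\,\mathbb E_{\theta,0}[LR\cdot A],\qquad R=\widetilde B\delta+\frac fn+\widetilde W(D\delta)^\top(Y-\delta).$$
No derivative of the policy is taken. For $\delta\equiv0$ we obtain $R_0=v/n+O(\Lambda|X-\theta|/n)$.

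*Step 2: A misspecification that offsets $R_0$.* Let $\delta^\circ=-(1+t)B^+v/n$ and $\delta=\delta^\circ\chi_0(|\delta^\circ|/\rho)$. Here $\chi_0$ is a smooth cutoff equal to one on $[0,1/2]$ and zero beyond $1$. Then $|\delta|\le\rho$ and $|\delta|+|D\delta|\le Ct\Lambda/n$. The cutoff acts only on a set $\mathcal E\subset\{\Lambda\ge cn\rho/t\}$. The corresponding $R$ is
$$R_t=-\frac{tv}n+O\Big(\frac{t\Lambda}n\,\Xi\Big),\qquad \Xi=|X-\theta|+|Y|+n^{-1/2}+\mathbf 1_{\mathcal E}.$$
Consequently
$$R_0+LR_t/t=(1-L)v/n+O\big(\Lambda(1+L)\Xi/n\big).$$
Since $n|\delta|^2\le1$, we have $\mathbb E_{\theta,0}L^4\le e^6$ and $\mathbb E_{\theta,0}(L-1)^2=e^{n|\delta|^2}-1\le Ct^2\Lambda^2/n$. Using the moments of $\Lambda$ and Markov's inequality,
$$\int\pi\,\mathbb E_{\theta,0}|R_0+LR_t/t|^2\le Ct^2n^{-3}+C_jn^{-2}\big(t/(n\rho)\big)^j .$$

*Step 3: Conclusion.* By (8),
$$\bar\Delta-\frac ht\le\int\pi\Big[\Delta(\theta,0)+\frac{\Delta(\theta,\delta(\theta))}t\Big]\le\int\pi\,\mathbb E_{\theta,0}\big[(R_0+LR_t/t)\cdot A-c|A|^2\big]+Ce^{-cn}.$$
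Maximizing the integrand over $A$ proves (3). For (a), take $t=1$ and $j$ large. For (b), take $j=1$ and $t=c_1n\rho$ with $c_1$ small.

For (c), safety at $\delta=0$ and the bound on $R_0$ give $\int\pi\,\mathbb E_{\theta,0}|A|^2\le Cn^{-2}$. Take $\delta=e\sqrt{\log n/n}$ for a unit vector $e$ with $|Be|\ge c$ on the ball. By (7), $\int\pi\,\mathbb E_{\theta,\delta}|\zeta-z(\theta)|\le Cn^{-1/2}$. But $z^*(\theta,\delta)-z(\theta)=Q^{-1}B\delta+O(|\delta|^2)$ has norm at least $c\sqrt{\log n/n}$. Quadratic growth of the loss gives (c). ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 3(a).** If $k=1$, the absence of traps gives $|B(\theta)\delta|\ge c|\delta|$ on $\Theta$. Since $g=B\delta+O(|\delta|^2)$, with no remainder for affine rewards, Theorem 1(i) applies. Now let $F$ be affine and $k$ arbitrary.

*Step 1: Attainable linear gains.* Put $d=n\delta$ and $D_a=V_a+B_ad$, where $B_a$ is a row of $B$. Its formal adjoint is $D_a^*=-V_a-\operatorname{div}V_a+B_ad$. Let $\mathcal P$ be the space of polynomials in $d$ with coefficients in $C_c^\infty(U)$, and put $\mathcal R=\sum_aD_a^*\mathcal P$.

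For $P\in\mathcal P^k$, define $\widehat P(x,y)=\exp\{-(2n)^{-1}\sum_j\partial_{y_j}^2\}P(x,ny)$, which is a finite sum. It satisfies $\mathbb E\widehat P(x,Y)=P(x,d)$. By (1) and (6), the adjustment $A=\kappa\widehat P(X,Y)/n$ has
$$\mathbb E[G\cdot A]=\frac\kappa{n^2}\,\mathbb E\sum_aD_a^*P_a(X,d). \tag{11}$$
We will find an element of $\mathcal R$ whose expectation is uniformly positive.

Each iterated commutator of the $D_a$, including the $D_a$ themselves, has the form $D_I=V_I+B_Id$, where $V_I$ is the corresponding Lie bracket. Its adjoint is a signed sum of products of the $D_a^*$. Hence $D_I^*\mathcal P\subset\mathcal R$.

*Step 2: Directions for which (4) is not solvable.* Let $p$ be the dimension of the leaves. Form the matrix with rows $(V_I(x),B_I(x)d)$, and consider its $(p+1)$-minors that use the last column. Expanding along that column, each minor has the form
$$N(x)d=\sum_Ic_I(x)B_I(x)d,\qquad\text{where}\quad\sum_Ic_IV_I=0.$$
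Thus $(Nd)f=\sum_ID_I^*(c_If)\in\mathcal R$ for every $f\in\mathcal P$.

Let $E_0$ be the space of $d$ for which all these minors vanish identically on $U$. Let $d^\perp$ be the component of $d$ orthogonal to $E_0$. Finitely many minors $N_1,\dots,N_l$ suffice to define $E_0$. They are analytic and $U$ is connected. By compactness there is therefore an integer $s$ with
$$\sum_i\sum_{|\alpha|\le s}|\partial^\alpha N_i(\theta)d|\ge c|d^\perp|\qquad(\theta\in\Theta).$$
Expand $N_i(\theta+u/\sqrt n)d$ to degree $s$ on $|u|\le1$. The Taylor polynomials together have $L^2$ norm at least $cn^{-s/2}|d^\perp|$, and the remainders are $O(n^{-(s+1)/2}|d^\perp|)$. So, for any nonnegative cutoff $\chi$ equal to one near $\Theta$ and all large $n$,
$$R_2:=\chi\sum_i(N_id)^2\in\mathcal R,\qquad \mathbb ER_2(X,d)\ge cn^{-s}|d^\perp|^2. \tag{12}$$

*Step 3: Directions for which (4) is solvable.* For $d\in E_0$, the assignment $V_I\mapsto B_Id$ defines an analytic one-form on the leaves. It is closed, because $B_{[I,J]}=V_IB_J-V_JB_I$. Integrating along leaves from a transversal gives a local analytic $S$ with $V_IS=B_Id$ for all $I$.

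From now on, let $V$ be a finite family of brackets that contains the $V_a$ and spans the leaves near $\Theta$. Put $b=(B_Id)_I$ and $H=(V_IB_Jd)_{I,J}$. Both are linear in $d$. Fix $\theta\in\Theta$. If $0\ne d\in E_0$ and $b(\theta)=0$, then $H(\theta)$ is the Hessian of $S$ on the leaf, evaluated on spanning vectors. It is symmetric. Since $\theta$ is not a trap, it is not positive semidefinite, and in particular it is not zero.

The linear space of these matrices meets the positive semidefinite cone only at zero. By separation, it is orthogonal to a positive definite matrix $T$. Hence, for some vector $\beta$,
$$\operatorname{tr}(TH)=\beta\cdot b\qquad\text{for all }d\in E_0. \tag{13}$$
Consider the linear map that sends $(T,\beta)$, with $T$ symmetric, to the functional $\operatorname{tr}(TH)-\beta\cdot b$ on $E_0$. It is onto at $\theta$, since no nonzero $d\in E_0$ has $b=0$ and $H=0$. So our solution of (13) extends smoothly to nearby $x$, with $T$ still positive definite. A partition of unity gives a solution on a neighborhood of $\Theta$. There, for every $d\in\mathbb R^q$,
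$$|V\cdot(Tb)|\le C|b|+C|d^\perp|.$$
Apply Lemma 1, with $C_0$ large enough to cover this constant and the divergences of the $V_I$. For a suitable cutoff $\chi$, the element
$$R_1=\sum_ID_I^*\big(\chi\omega T(b-w)\big)_I\in\mathcal R$$
satisfies $R_1\ge c-C|d^\perp|$ near $\Theta$.

*Step 4: The policy.* By (12), for a large constant $L$ and all large $n$,
$$\mathbb E[R_1+Ln^sR_2]\ge c-C|d^\perp|+cL|d^\perp|^2-o(1)\ge c/2$$
uniformly on $\mathcal M_{\bar\varepsilon}$. Write $R_1$ and $R_2$ as elements of $\sum_aD_a^*\mathcal P$ and use the resulting adjustment in (11). The polynomial $\widehat P$ has fixed degree, and its coefficients grow at most polynomially in $n$. So $\mathbb E|A|^2\le\kappa^2n^{K_1}$ for some $K_1$.

Set $A=0$ when $|Y|>2\bar\varepsilon$, which changes (11) by an exponentially small amount. For $\kappa=n^{-K_2}$ with $K_2$ large, the adjustment is feasible and (8) gives $\Delta\ge cn^{-K_2-2}$. Lemma 2 finishes the proof. ∎

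**Proof of Theorem 3(b).** We construct a prior under which PTO is Bayes up to an exponentially small error at $\delta=\eta e$.

Translate $\theta_0$ to $0$. Take analytic coordinates in which the leaves are level sets of a vector $t$ with $t(0)=0$. Adding a function of $t$ to $S$ preserves (4). Subtract the constant and linear terms in $t$, and add a large multiple of $|t|^2$. This gives an analytic $S_0$ with
$$W\nabla S_0=Be,\qquad S_0(0)=0,\qquad S_0(x)\ge c|x|^2\quad\text{near }0.$$

Choose $R$ such that $S_0(x)$, $\nabla S_0(x)$ and $G(x,x+\xi,\delta)$ are bounded and holomorphic when all coordinates have modulus at most $R$. Fix a sufficiently small $r\le R/2$, and put $s=r/(20m)$ and $\mathcal Q_a=[-a,a]^m$. Choose $c_1>0$ and $s_1<s$ such that
$$S_0\ge8c_1\ \text{ on }\mathcal Q_{2s}\setminus\mathcal Q_{s/2},\qquad S_0\le c_1\ \text{ on }\mathcal Q_{s_1}.$$
We will choose a small $\tau$, and then $\eta_0$ small relative to $\tau$. The constants $C$ in Steps 1–4 depend on neither. We may assume $n\eta\ge1/\tau$, since (5) is otherwise trivial. In particular $n^{-1/2}\le\tau$.

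*Step 1: An equation for the marginal density.* Let $\xi,\xi'$ be independent with density $\varphi$. Put $u=\xi+i\xi'$ and $\mathbb D=\{\max_j|u_j|\le s\}$. For a function $M$ that is bounded and holomorphic on the polydisc of radius $4s$, and for $x\in\mathcal Q_s$, Taylor expansion gives
$$\mathcal JM(x):=\mathbb E[G(x,x+\xi,\delta)M(x+u)\mathbf 1_{\mathbb D}]=\sum_\alpha g_\alpha(x)\,(\partial/n)^\alpha M(x), \tag{14}$$
where $g_\alpha=n^{|\alpha|}\,\mathbb E[G\,u^\alpha\mathbf 1_{\mathbb D}]/\alpha!$.

By rotation invariance in each complex coordinate, $\mathbb E[\xi^\beta u^\alpha\mathbf 1_{\mathbb D}]$ vanishes unless $\beta\ge\alpha$. In that case its modulus is at most
$$s^{|\beta-\alpha|}\,\mathbb E|u^\alpha|^2=s^{|\beta-\alpha|}\,\alpha!\,(2/n)^{|\alpha|}.$$
Expanding $G$ in powers of $\xi$ gives, on the polydisc of radius $R$,
$$|g_\alpha|\le C^{|\alpha|+1},\qquad g_0=\eta Be+O(\eta^2+1/n),\qquad g_j=W_j+O(\eta+n^{-1/2}).$$
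Here $g_j$ is the coefficient of $\partial_j/n$, and $W_j$ is the $j$th column of $W$. The $g_\alpha$ are real on real points.

We claim that there is a holomorphic $S=\eta S_0+O(\tau\eta)$ on the polydisc of radius $10s$, real on real points, such that $M=e^{-nS}$ satisfies
$$|\mathcal JM|\le Ce^{-c_\tau n}\quad\text{on }\mathcal Q_s, \tag{15}$$
where $c_\tau>0$ does not depend on $\eta$.

For affine rewards, take $S=\eta S_0$. Then $g_\alpha=0$ for $|\alpha|\ge2$, and (14) equals $\eta(Be-W\nabla S_0)M=0$ up to an exponentially small error. Steps 2 and 3 prove the claim when $k=1$.

*Step 2: Solving a truncated equation.* For power series at $0$, define
$$\|f\|=\sum_{l\ge0}\frac{r^l}{l!}\max_{|\alpha|=l}|\partial^\alpha f(0)|.$$
Majorizing $f$ by a series in $x_1+\dots+x_m$ shows that this is a Banach algebra norm, and that $|f(x)|\le\|f\|$ when $\sum|x_j|\le r$. By Cauchy's estimates, $\|f\|$ is at most twice the supremum of $|f|$ on the polydisc of radius $R$. The operator $\mathcal If=\int_0^{x_1}f$ satisfies $\|\mathcal If\|\le r\|f\|$ and $\|\partial_j\mathcal If\|\le\|f\|$.

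Let $N=\lfloor\tau nr\rfloor$, and let $\Pi$ discard terms of degree above $N$. Then $\partial_j\Pi/n$ has norm at most $\tau$. If $\|\partial_jS\|\le\tau$, the operators $E_j=\partial_j\Pi/n-\partial_jS$ have norm at most $2\tau$. Let $E^\alpha$ denote their product in a fixed order. We solve
$$\sum_{|\alpha|\le N}g_\alpha E^\alpha1=g_0-\sum_jg_j\partial_jS+\mathcal N(\nabla S)=0, \tag{16}$$
where $\mathcal N$ collects the terms with $|\alpha|\ge2$. We have $\mathcal N(0)=0$. Its Lipschitz constant is at most $\sum_{|\alpha|\ge2}C^{|\alpha|+1}|\alpha|(2\tau)^{|\alpha|-1}=O(\tau)$.

We may assume that the coordinates were rotated at the outset so that $W(0)=(|W(0)|,0,\dots,0)$. With $S=\eta S_0+\mathcal If$, equation (16) becomes
$$|W(0)|f=\Big[g_0-\eta\sum_jg_j\partial_jS_0\Big]-\sum_j\big(g_j-W_j(0)\big)\partial_j\mathcal If+\mathcal N(\eta\nabla S_0+\nabla\mathcal If).$$
The bracket has norm $O(\eta^2+1/n)=O(\tau\eta)$. On the ball $\|f\|\le\eta$ we have $\|\partial_jS\|\le C\eta\le\tau$, and the right side has Lipschitz constant $O(r+\tau)$. For small $r$ and $\tau$, the contraction principle gives a solution with real coefficients and $\|f\|\le C\tau\eta$.

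*Step 3: Removing the truncation.* We have $|M|\le e^{Cn\eta}$. Cauchy's estimates on radius $3s$ show that the terms of (14) with $|\alpha|>N$ sum to at most $C2^{-N}e^{Cn\eta}$.

For the other terms, $(\partial/n)^\alpha M=M\widetilde E^\alpha1$, where $\widetilde E_j=\partial_j/n-\partial_jS$. The difference $M(\widetilde E^\alpha1-E^\alpha1)$ telescopes into $|\alpha|$ terms of the form
$$(\partial/n)^{\alpha'}\Big[M\,\frac{\partial_j}n(1-\Pi)E^{\alpha''}1\Big],\qquad|\alpha'|+|\alpha''|=|\alpha|-1.$$
The function $(1-\Pi)E^{\alpha''}1$ has no terms of degree at most $N$. It is therefore bounded by $2^{-N}(2\tau)^{|\alpha''|}$ on the polydisc of radius $10s$, where $\sum|x_j|\le r/2$. Cauchy's estimates and $\alpha'!\le N^{|\alpha'|}$ bound each displayed term on $\mathcal Q_s$ by
$$C\,2^{-N}e^{Cn\eta}(C\tau)^{|\alpha|-1}.$$
Multiply by $g_\alpha$, sum over $\alpha$, and use (16). This gives $|\mathcal JM|\le C2^{-N}e^{Cn\eta}$, which proves (15) for small $\eta_0$.

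*Step 4: A positive prior.* For $\theta\in\mathcal Q_{2s}$, define
$$\pi(\theta)=\int_{\mathcal Q_s}M(\theta+i\xi')\varphi(\xi')\,d\xi'.$$
It is real by symmetry. Let $y$ be the real solution of $y=\nabla S(\theta+y)$, which exists by contraction and is $O(\eta)$. Shift the contour from $\xi'$ to $\xi'-iy$, one coordinate at a time. On each connecting side, one coordinate has real part $\pm s$, so these sides contribute $O(e^{-cn})$. The linear terms in the exponent cancel, leaving
$$\pi(\theta)=e^{-nS(\theta+y)+n|y|^2/2}\int_{\mathcal Q_s}e^{O(n\eta|\xi'|^2)}\varphi(\xi')\,d\xi'+O(e^{-cn}).$$
The integral is $1+O(\eta)+O(e^{-cn})$, and its prefactor is at least $e^{-Cn\eta}$. Also $S(\theta+y)-|y|^2/2=\eta S_0(\theta)+O(\tau\eta)$. So for small $\tau$ and $\eta_0$,
$$\tfrac12e^{-n\eta(S_0+c_1)}\le\pi\le2e^{-n\eta(S_0-c_1)}. \tag{17}$$

For this unnormalized prior, put
$$\bar\pi(x)=\int_{\mathcal Q_{2s}}\varphi(x-\theta)\pi(\theta)\,d\theta,\qquad J(x)=\int_{\mathcal Q_{2s}}G(x,\theta,\delta)\varphi(x-\theta)\pi(\theta)\,d\theta.$$
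For $x\in\mathcal Q_s$, $J(x)$ is the expectation in (14) with $\mathbb D$ replaced by the larger event $\{x+\xi\in\mathcal Q_{2s},\ \xi'\in\mathcal Q_s\}$. The two differ by at most $Ce^{Cn\eta}\,\mathbb P(\mathbb D^c)$. After decreasing $\eta_0$, (15) and (17) give
$$\sup_{\mathcal Q_s}|J|+\int_{\mathcal Q_s^c}\bar\pi\le Ce^{-7c_1n\eta},\qquad \bar\pi\ge ce^{-2c_1n\eta}\ \text{ on }\mathcal Q_{s_1/2}.$$

*Step 5: Safety forces agreement with PTO.* Integrate $\Delta(\theta,\eta e)\ge0$ against $\pi$. Use (8) for $x\in\mathcal Q_s$ and boundedness of $F$ elsewhere. This gives
$$0\le\int_{\mathcal Q_s}\mathbb E\big[J(x)\cdot A(x,Y)-c\,\bar\pi(x)|A(x,Y)|^2\big]dx+C\int_{\mathcal Q_s^c}\bar\pi.$$
Since $A$ is bounded, $\int_{\mathcal Q_{s_1/2}}\mathbb E|A(x,Y)|^2dx\le Ce^{-5c_1n\eta}$. For $\theta\in\mathcal Q_{s_1/4}$, the density of $X$ is at most $n^{m/2}$, and $X$ leaves $\mathcal Q_{s_1/2}$ with probability $O(e^{-cn})$. Hence
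$$\mathbb E_{\theta,\eta e}|A|^2\le Cn^{m/2}e^{-5c_1n\eta}.$$
Passing by (7) to any $|\delta|\le\eta$ costs a factor of at most $e^{2n\eta^2}$. This proves (5) once $\eta_0\le c_1$.

The bound on the gain follows because $F$ is Lipschitz in $z$. Finally, $Be=W\nabla S_0$ does not vanish identically near $0$. So there are $\theta\in\mathcal O$ and $|\delta|\le\eta$ with $z^*(\theta,\delta)\ne z(\theta)$. For fixed $\varepsilon$, every sequence of safe policies converges there to $z(\theta)$, and its regret has a positive limit. ∎
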